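# Continuous Kernels with a Common Range: Multiple Consensus on the Line and Its Failure in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a finite range averaging model, each agent weights the others by a non-increasing kernel of their distance. States are known to converge when the kernels are identical, and they may oscillate when the ranges differ. We study the intermediate case of continuous kernels with different shapes and a common range, in which all communication is mutual. On the line, every trajectory converges. In the plane this is false. Let $f$ be a Lipschitz kernel, strictly decreasing within the range, and let $g$ be a kernel with $g/f\to0$ at the end of the range, however slowly. Then 27 agents using $g$, $f$ and arbitrarily small multiplicative perturbations of $f$ have a non-convergent trajectory. Consequently, for two Lipschitz kernels whose ratio has a limit at the end of the range, convergence in dimension at least two is robust to such perturbations if and only if the limit is finite and positive. This is exactly the case reached by the sub-symmetry argument of Bolouki and Malhamé.

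## I. Introduction

Many models of opinion formation and flocking are averaging algorithms of the form

$$X_i(n+1)=\sum_{j=1}^s a_{ij}(n)X_j(n),\qquad n\ge0, \tag{1}$$

where $X_i(n)\in\mathbb R^d$ is the state of agent $i$ and the matrices $A_n=(a_{ij}(n))$ are row stochastic. Bolouki and Malhamé [1, Section IV-B] formulated the endogenous model

$$a_{ij}(n)=\frac{f_i(|X_i(n)-X_j(n)|)}{\sum_{k=1}^s f_i(|X_i(n)-X_k(n)|)}, \tag{2}$$

in which each agent has its own decaying kernel $f_i$, vanishing from some range on. The Krause model [2] corresponds to a single indicator kernel.

For identical kernels, it was shown in [1] that the ratios $a_{ij}(n)/a_{ji}(n)$ are bounded, and that every state therefore converges. Hendrickx and Tsitsiklis [3] proved convergence under the more general condition of bounded asymmetry across cuts. In continuous time, Jabin and Motsch [4] treated one common kernel, and Stamoulas and Rathinam [5] treated kernels that depend symmetrically on the pair of agents. Chazelle and Wang [6] proved convergence of the Krause model with some agents held fixed.

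On the other hand, unequal ranges can destroy convergence. Etesami and Touri [7] and Hegarty, Ognissanti and Wedin [8] recently found periodic orbits in the two heterogeneous Krause models of [9]. Further oscillating systems were given in [10], [11]. All these examples contain one-way links, along which an agent listens to another who ignores it.

Our aim is to determine how far the hypothesis of identical kernels in [1] can be relaxed when there are no one-way links, that is, when all kernels have the same range. Two continuous kernels with the same range are within a constant factor of each other, except possibly near the end of the range, where both vanish. Since communicating agents attract each other, one might expect this region to be irrelevant. We prove that it is irrelevant to convergence on the line. In the plane, however, a web of agents can stay in this region forever while changing its shape. To our knowledge, this is the first non-convergent trajectory of (1)–(2) with a common range. The construction works for arbitrarily slowly diverging kernel ratios, and so it yields a necessary and sufficient condition.

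Section II fixes the terminology, and Section III states the main theorems. The planar example is built in Section IV. Section V relates the results to known models and conditions, and Section VI concludes.

### A. Notations

- $s$ is the number of agents and $n$ is the discrete time.
- $|\cdot|$ is the Euclidean norm, and a dot denotes the scalar product.
- $\Delta y$ is the change of a quantity $y$ in one time step.
- The common range is normalized to $1$.

## II. Notions and Terminology

### A. Kernels and Robust Convergence

**Definition 1.** A *kernel* is a continuous non-increasing function on $[0,\infty)$ that is positive on $[0,1)$ and zero on $[1,\infty)$. A kernel $\tilde f$ is *$\eta$-close* to a kernel $f$ if $e^{-\eta}f\le\tilde f\le e^{\eta}f$.

Every $f_i$ in (2) is henceforth a kernel. Two agents then communicate exactly when their distance is less than $1$, so the communication graph is undirected. Moreover $a_{ii}(n)\ge1/s$, and the update map is continuous. *Unconditional multiple consensus* means that every $X_i(n)$ converges, from every initial state.

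**Definition 2.** A pair of kernels $(f,g)$ is *robustly convergent in $\mathbb R^d$* if there is $\eta>0$ with the following property. Unconditional multiple consensus occurs in $\mathbb R^d$ for every finite population in which each agent's kernel is $\eta$-close to $f$ or to $g$.

### B. Self-Confidence and Sub-Symmetry

As in [1], a chain $(A_n)$ is *self-confident* if its diagonal entries are bounded away from zero. It is *sub-symmetric* if there is a constant $M$ with $a_{ij}(n)\le Ma_{ji}(n)$ for all $i,j,n$. We use the following special case of [1, Theorem 3].

**Lemma 1.** If $(A_n)$ is self-confident and sub-symmetric, then every solution of (1) converges.

For two agents at distance $r<1$, Eq. (2) gives

$$\frac{a_{ij}(n)}{a_{ji}(n)}\le s\,\frac{f_j(0)}{f_i(0)}\,\frac{f_i(r)}{f_j(r)}. \tag{3}$$

Thus Lemma 1 applies whenever all the ratios $f_i/f_j$ are bounded on $[0,1)$.

## III. Main Theorems

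### A. Results on the Line

In dimension one, no bound on the ratios is needed. The proof uses the familiar device of removing the leftmost cluster.

**Theorem 1.** For $d=1$ and arbitrary kernels $f_1,\dots,f_s$, unconditional multiple consensus occurs in (1)–(2).

*Proof.* Trajectories are bounded. Suppose that the agents of a set $T$ converge to limits at most $b$, and that every agent of the non-empty complement $U$ satisfies $\liminf X_j(n)\ge b+1$. We start from $T=\emptyset$, $b=-\infty$, and show that $T$ can be enlarged with these properties preserved.

First, $m(n)=\min_{j\in U}X_j(n)$ converges. If $T$ is empty, $m(n)$ is non-decreasing. Otherwise, either $m(n)\to b+1$, or there are $\kappa>0$ and $n_0$ such that $m(n_0)\ge b+1+\kappa$ and the agents of $T$ stay below $b+\kappa$ from time $n_0$ on. In the latter case, by induction, $T$ and $U$ never communicate again and $m(n)$ is non-decreasing for $n\ge n_0$. Let $a\ge b+1$ be the limit.

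Let $F$ be the update map and let $Z$ be any accumulation point of the trajectory. By continuity, $F(Z)$ is one as well, so both have minimum $a$ over $U$. In the state $Z$, the sets $T$ and $U$ do not communicate. Choose $i\in U$ with $F(Z)_i=a$. This number is an average, with positive weights, of $Z_i$ and the states of the neighbors of $i$, all of which are at least $a$. Hence $Z_i=a$, and no $Z_j$ lies in $(a,a+1)$. It follows that $F(Z)_j=a$ whenever $Z_j=a$.

Therefore no $j\in U$ satisfies $X_j(n)<a+\frac12\le X_j(n+1)$ infinitely often, and each $j\in U$ eventually stays on one side of $a+\frac12$. Thus either $X_j(n)\to a$ or $\liminf X_j(n)\ge a+1$. At least one agent is of the first kind. We add these agents to $T$ and replace $b$ by $a$. ∎

### B. Results in Higher Dimensions

**Theorem 2.** Let $f$ be a Lipschitz kernel that is strictly decreasing on $[0,1]$. Let $g$ be a kernel with $g(r)/f(r)\to0$ as $r\uparrow1$, and let $\eta>0$. There is a system (1)–(2) of 27 agents in $\mathbb R^2$ such that:

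1. ten agents use $g$, nine use $f$, and eight use Lipschitz kernels $\eta$-close to $f$;
2. from some initial state, the communication graph is connected and constant in time, and the states of sixteen agents have no limit.

Theorem 2 is proved in Section IV. It gives a converse to the argument of Section II-B.

**Theorem 3.** Let $d\ge2$, and let $f,g$ be Lipschitz kernels for which $L=\lim_{r\uparrow1}g(r)/f(r)$ exists in $[0,\infty]$. Then $(f,g)$ is robustly convergent in $\mathbb R^d$ if and only if $0<L<\infty$.

*Proof.* If $0<L<\infty$, then $f/g$ and $g/f$ are bounded on $[0,1)$. Eq. (3) and Lemma 1 give convergence, for any $\eta$.

If $L=0$, fix $\eta>0$. The kernel $f(r)e^{-\eta r/2}$ is Lipschitz, strictly decreasing on $[0,1]$, and $\eta/2$-close to $f$. Apply Theorem 2 to this kernel, $g$ and $\eta/2$, in a plane of $\mathbb R^d$. If $L=\infty$, exchange $f$ and $g$. ∎

## IV. The Planar Construction

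The agents form a web whose edges are slightly shorter than $1$. The agents using $g$ barely move and hold the web from outside. The web contains two hexagons, each of which can twist a little. A small modulation of $f$ drives the two twists, in a direction that rotates as the edge lengths approach $1$. The balance between the pulls of different edges is unstable, and a topological argument selects a trajectory on which it is never lost.

Multiplying a kernel by a constant does not change (2), so we assume $f(0)=1$. We use a small parameter $\varepsilon>0$ and put

$$\delta=\varepsilon^3,\qquad \rho=\varepsilon^{5/2},\qquad \lambda=\sqrt{1-\delta^2},\qquad \nu=\pi/\ln2 .$$

Constants in $O(\cdot)$ depend only on $f$ and $g$. After fixing $\varepsilon$, we choose a large multiple $J$ of $2\pi$. The symbol $o(1)$ refers to $J\to\infty$ with $\varepsilon$ fixed, uniformly over the configurations considered. Such terms can be made smaller than any given power of $\varepsilon$.

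### A. The Web

Identify $\mathbb R^2$ with $\mathbb C$, and let $c_k=-e^{\mathrm i\pi k/3}$ for $k$ modulo $6$. The first *ring* has sites $p_k=2+c_k$ and edges $p_kp_{k+1}$. A further edge, called a *spoke*, joins $p_k$ to $2+2c_k$. The spoke at $p_0=1$ ends at the origin, called the *hub*.

The second ring and its spokes are obtained by rotating the first through $2\pi/3$ about the hub. We use the letters $p_k,c_k$ for either ring. One last edge joins the hub to $e^{-2\pi\mathrm i/3}$.

The hub and the twelve ring sites are called *mobile*. The other ten sites are the *anchors*:

$$e^{-2\pi \mathrm i/3},\quad 2e^{\pm \mathrm i\pi/3},\quad -2,\quad 4,\quad 4e^{2\pi \mathrm i/3},\quad 2\sqrt3\,e^{\mathrm i\pi j/6}\ \ (j=-1,1,3,5).$$

The anchor $2e^{\mathrm i\pi/3}$ serves both rings. This graph is part of the honeycomb lattice. It has 25 edges of length $1$, and non-adjacent sites are at distance at least $\sqrt3$. Three edges meet at equal angles at each mobile site.

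We place $m_v=2$ agents at the sites $p_0$ and $p_3$ of each ring, and $m_v=1$ agent at every other site $v$. This makes 27 agents. Agents at the same site will have the same kernel and the same initial state, so they never separate. A *configuration* $x$ assigns a position $x_v$ to each site $v$.

A *displacement* $\xi$ assigns a planar vector to each site and vanishes at the anchors. Define

$$(R\xi)_{vw}=(\xi_v-\xi_w)\cdot(v-w),\qquad Q(x,x')=\sum_{vw}(x_v-x_w)\cdot(x'_v-x'_w),$$

where $vw$ runs over the edges. The map $R$ takes the 26-dimensional space of displacements to $\mathbb R^{25}$, and $Q$ is positive definite on displacements. For $j=1,2$, let $z^j$ equal $\mathrm ic_k/\sqrt{12}$ at the site $p_k$ of ring $j$, and zero elsewhere.

**Lemma 2.** The range of $R$ consists of the vectors with zero sum. The displacements $z^1,z^2$ form a $Q$-orthonormal basis of its null space.

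*Proof.* At a mobile site, $(R^Ty)_v=\sum_{w\sim v}y_{vw}(v-w)$ vanishes exactly when the three numbers $y_{vw}$ are equal. The mobile sites form a connected subgraph and meet every edge. Hence $R^Ty=0$ exactly when $y$ is constant. This identifies the range, and shows that the null space has dimension $26-24=2$.

Each $z^j$ is an infinitesimal rotation of its ring and is perpendicular to the spokes, so $Rz^j=0$. The six ring edges and six spokes each contribute $1/12$ to $Q(z^j,z^j)$. No edge meets both rings, so $Q(z^1,z^2)=0$. ∎

Let $D$ multiply $\xi_v$ by $m_v^{-2}$, and put $K=RDR^T$. This matrix is positive semidefinite, and its null space consists of the constants. The next lemma detects the growth of a vector from the signs of its increments alone. It is in the spirit of the boundedness theorems for successive projections in [12], [13].

**Lemma 3.** There are $\mu>0$ and a seminorm $N$ on $\mathbb R^{25}$, vanishing exactly on the constants, with the following property. Suppose that $N(\sigma)>0$, and that $q_e(K\sigma)_e>0$ for every edge $e$ with $|(K\sigma)_e|\ge\mu N(\sigma)$. Then $N(\sigma+tq)>N(\sigma)$ for all $t>0$.

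*Proof.* Work modulo constants, with the scalar product $\langle\sigma,q\rangle=\sigma^TKq$ and its norm $\|\cdot\|$. Let $\mathbf 1_e$ be the coordinate vectors, so that $\langle\sigma,\mathbf 1_e\rangle=(K\sigma)_e$. A *flat* is the orthogonal complement of a possibly empty set of these vectors. Let $P_F$ be the orthogonal projection onto a flat $F$. Choose $\kappa\in(0,1)$ so small that

$$(1-\kappa)\|P_F\mathbf 1_e\|^2\ge\kappa(1+\|\mathbf 1_e\|)^2\quad\text{whenever }P_F\mathbf 1_e\ne0 .$$

Set $\mu=\kappa^{12}$ and

$$N(\sigma)=\max_{F\ne\{0\}}\frac{\|P_F\sigma\|}{\sqrt{1-\kappa^{\dim F}}}.$$

We may assume $N(\sigma)=1$. Let the maximum be attained at a flat $F$ of dimension $k\le24$. The whole space is a flat, so $\|\sigma\|\le1$ and $\|\sigma-P_F\sigma\|\le\kappa^{k/2}$. If $P_F\mathbf 1_e\neq0$, then $F'=F\cap\mathbf 1_e^\perp$ is a flat of dimension $k-1$, and

$$\frac{\langle P_F\sigma,\mathbf 1_e\rangle^2}{\|P_F\mathbf 1_e\|^2}=\|P_F\sigma\|^2-\|P_{F'}\sigma\|^2\ge\kappa^{k-1}(1-\kappa).$$

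Thus $|\langle P_F\sigma,\mathbf 1_e\rangle|\ge\kappa^{k/2}(1+\|\mathbf 1_e\|)$. It follows that $(K\sigma)_e$ has the sign of $\langle P_F\sigma,\mathbf 1_e\rangle$ and has modulus at least $\kappa^{k/2}\ge\mu$.

At least one edge has $P_F\mathbf 1_e\neq0$, and the remaining edges have $\langle P_F\sigma,\mathbf 1_e\rangle=0$. Therefore

$$\langle P_F\sigma,q\rangle=\sum_eq_e\langle P_F\sigma,\mathbf 1_e\rangle>0,$$

which gives $\|P_F(\sigma+tq)\|>\|P_F\sigma\|$. ∎

### B. The Kernels

The function $\gamma(t)=\sup\{g(r)/f(r):0<f(r)\le e^{t+1}\}$ is non-decreasing and tends to $0$ as $t\to-\infty$. Choose $t_1>t_2>\cdots$, with gaps at least $1$, such that $\gamma(t_k)\le e^{-k}$. Let $H$ be a smooth non-decreasing function that is zero on $(-\infty,0]$, is a positive constant on $[1,\infty)$, and satisfies $H,H',|H''|\le1$. Put

$$\theta(t)=\varepsilon^2\sum_{k\ge1}H(t_k-t).$$

Then $\theta$ is non-increasing, $\theta(t)\to\infty$ as $t\to-\infty$, and

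$$|\theta'|,|\theta''|\le\varepsilon^2,\qquad \gamma(t)\le e^{-\theta(t)}\ \text{ for }t\le t_1. \tag{4}$$

Let $u=\cos\theta$ on the first ring and $u=\sin\theta$ on the second. On each ring define

$$b_1(t)=\varepsilon\sin\nu t,\quad b_2(t)=\varepsilon u(t)\cos\nu t,\quad b_4=-b_1,\quad b_5=-b_2,\quad b_0=b_3=0 .$$

These modulations cancel to first order and act through their commutator, as in steering by sinusoids [14]. Set $\varphi_{p_k}=-b_k/2$ for $k=1,4$ and $\varphi_{p_k}=b_k/2$ for $k=2,5$. Set $\varphi_v=0$ at the other mobile sites.

The anchors use the kernel $g$. The agents at a mobile site $v$ use

$$f_v(r)=f(r)\exp\varphi_v(\ln f(r)),\qquad r<1, \tag{5}$$

extended by zero. Since $\varphi_v$ and $\varphi_v'$ are $O(\varepsilon)$, the map $y\mapsto y\exp\varphi_v(\ln y)$ has derivative $1+O(\varepsilon)$. For small $\varepsilon$, therefore, $f_v$ is a Lipschitz kernel $\eta$-close to $f$. This gives part 1 of Theorem 2.

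For a mobile site $v$ and an edge $e=vw$, let

$$\Phi_{ve}(y)=y+\varphi_v\bigl(y-\ln(m_vm_w)\bigr).$$

If the edge has length $\ell<1$, then

$$m_vm_wf_v(\ell)=\exp\Phi_{ve}(y),\qquad\text{where } y=\ln\bigl(m_vm_wf(\ell)\bigr). \tag{6}$$

The next lemma gives a curve of values of $y$ along which the pulls produce an almost pure twist.

**Lemma 4.** There are smooth functions $Y_e$ on $\mathbb R$, with $Y_e(t)=t+O(\varepsilon)$ and $Y_e'(t)=1+O(\varepsilon)$, such that the *tensions* $T_{ve}(t)=\exp\Phi_{ve}(Y_e(t))$ satisfy, at every mobile site $v$,

$$\frac1{m_v^2}\sum_{e=vw}T_{ve}(t)(w-v)=e^t\Bigl[\frac{\nu\varepsilon^2}4\bigl(z^1_v\cos\theta(t)+z^2_v\sin\theta(t)\bigr)+O(\varepsilon^3)\Bigr]. \tag{7}$$

*Proof.* On the three edges at the hub take $Y_e(t)=t$. Then (7) holds at the hub.

Now fix a ring, and write $e_k=p_kp_{k+1}$ and $m_k=m_{p_k}$. By (4) and the choice of $\nu$, we have $b_k(y-\ln2)=-b_k(y)+O(\varepsilon^3)$. For $k=1,4$, the doubly occupied neighbor of $p_k$ is $p_{k-1}$. For $k=2,5$, it is $p_{k+1}$. Hence, for every $k$,

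$$\Phi_{p_ke_k}(y)=y-\tfrac12b_k(y)+O(\varepsilon^3),\qquad \Phi_{p_ke_{k-1}}(y)=y+\tfrac12b_k(y)+O(\varepsilon^3). \tag{8}$$

Define

$$\omega=\frac{b_1'b_2-b_1b_2'}{12}=\frac{\nu\varepsilon^2u}{12}+O(\varepsilon^4).$$

Put $B_0=0$ and $C_0=2\omega$, and for $k=1,\dots,6$ put

$$B_k=B_{k-1}+b_k,\qquad C_k=C_{k-1}+\tfrac12b_k'(B_{k-1}+B_k)+m_k^2\omega .$$

Then $B_5=B_6=0$ and $\sum_km_k^2=12$. Moreover,

$$\sum_{k=1}^6b_k'(B_{k-1}+B_k)=b_1'b_1+b_2'(2b_1+b_2)-b_1'(b_1+2b_2)-b_2'b_2=-24\,\omega .$$

Thus $C_6=C_0$ and $C_5=-2\omega$. We may therefore define, consistently modulo $6$,

$$Y_{e_k}(t)=t+B_k(t)+C_k(t).$$

Here $B_k,B_k'=O(\varepsilon)$ and $C_k,C_k'=O(\varepsilon^2)$.

Let $T_k^+$ and $T_k^-$ be the tensions at $p_k$ along $e_k$ and $e_{k-1}$. By (8) and Taylor's formula,

$$\ln\frac{T_k^+}{T_k^-}=(b_k+C_k-C_{k-1})-b_k-\tfrac12b_k'(B_{k-1}+B_k)+O(\varepsilon^3)=m_k^2\omega+O(\varepsilon^3).$$

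Both tensions are $e^t(1+O(\varepsilon))$, so $T_k^+-T_k^-=e^t(m_k^2\omega+O(\varepsilon^3))$.

For $k\ne0$, the spoke at $p_k$ ends at an anchor. We define its function $Y_e$ by requiring its tension $T_k^0$ to equal $(T_k^++T_k^-)/2$. The required bounds on $Y_e$ hold because $\Phi_{ve}(y)=y+O(\varepsilon)$ and $\Phi_{ve}'=1+O(\varepsilon)$. For $k=0$ we have $T_0^0=e^t$ and $T_0^\pm=e^{t\pm2\omega}$, so the same equality holds up to $e^tO(\varepsilon^4)$.

Since $p_{k\pm1}-p_k=(-\frac12\pm\frac{\sqrt3}2\mathrm i)c_k$, the left side of (7) at $p_k$ is

$$\frac1{m_k^2}\Bigl[\Bigl(T_k^0-\frac{T_k^++T_k^-}2\Bigr)c_k+\frac{\sqrt3}2(T_k^+-T_k^-)\,\mathrm ic_k\Bigr]=e^t\Bigl[\frac{\nu\varepsilon^2u}4\,\frac{\mathrm ic_k}{\sqrt{12}}+O(\varepsilon^3)\Bigr].$$

This is (7). ∎

### C. One Step of the Dynamics

For $t\le-1$, define $L_e(t)\in(0,1)$ by

$$m_vm_wf(L_e(t))=\exp Y_e(t),\qquad e=vw .$$

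The function $L_e$ is continuous and strictly decreasing, and it tends to $1$ as $t\to-\infty$.

A configuration with edge lengths $\ell_e=|x_v-x_w|$ is *taut* if $L_e(-1)<\ell_e<1$ for every edge. This is an open condition. The *phases* $\sigma=(\sigma_e)$ and the *mean phase* $\bar\sigma$ of a taut configuration are defined by

$$\ell_e=L_e(\sigma_e),\qquad \Lambda:=\sum_e\ell_e^2=\sum_eL_e(\bar\sigma)^2 .$$

The mean phase lies between the smallest and the largest phase, and it is a decreasing function of $\Lambda$.

**Definition 3.** A taut configuration is *admissible* if

- (A1) $N(\sigma)\le\rho$;
- (A2) $\theta(\bar\sigma)\ge J-1$;
- (A3) $|x_v-\lambda v|\le e^{-J/2}$ for every anchor $v$.

Let $\xi$ be the displacement equal to $x_v-\lambda v$ at the mobile sites. Put $\alpha_j=Q(\xi,z^j)$ and $\zeta=\alpha_1+\mathrm i\alpha_2$. The complex number $\zeta$ records the two twists.

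**Lemma 5.** Let $x$ be admissible.

(a) We have $\xi=\alpha_1z^1+\alpha_2z^2+O(\delta^2)$ and $|\zeta|=5\delta+O(\delta^2)$. Agents at distinct sites communicate exactly when the sites are adjacent.

(b) The next configuration is taut, and $\Delta\sigma$ and $\Delta\bar\sigma$ are $O(\rho)$. Each anchor moves by $O(e^{\bar\sigma-\theta(\bar\sigma)})$.

(c) If $N(\sigma)=\rho$, then $N(\sigma+t\Delta\sigma)>\rho$ for all $t>0$.

(d) Let $\psi$ be an argument of $\zeta$, and let $\Delta\psi$ be the principal argument of $1+\Delta\zeta/\zeta$. Put $\chi=\theta(\bar\sigma)-\psi$ and $h=\nu e^{\bar\sigma}/(20\varepsilon)$. Then $h=o(1)$, and

$$\Delta\psi=h\bigl(\sin\chi+O(\sqrt\varepsilon)\bigr),\qquad \frac{\Delta\Lambda}{50\delta^2}=h\bigl(\cos\chi+O(\sqrt\varepsilon)\bigr). \tag{9}$$

*Proof.* By (A2), $e^{\bar\sigma}=o(1)$. By (A1), $\sigma_e=\bar\sigma+O(\rho)$. Hence $\ell_e=1-o(1)$ for every edge.

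(a) Expanding $\ell_e^2$ and using (A3), we obtain

$$2\lambda(R\xi)_{vw}+|\xi_v-\xi_w|^2=\delta^2+o(1). \tag{10}$$

We sum over the edges, as in the energy argument for spider webs [15]. The linear terms cancel by Lemma 2, leaving $Q(\xi,\xi)=25\delta^2+o(1)$. Thus $\xi=O(\delta)$, and (10) then gives $R\xi=O(\delta^2)$. Both estimates now follow from Lemma 2. Non-adjacent sites are at distance at least $\sqrt3-O(\delta)>1$.

(b) On every edge, $f(\ell_e)\le e^{\bar\sigma+1}$. By (4), $g(\ell_e)\le e^{\bar\sigma+1-\theta(\bar\sigma)}$. This proves the bound for the anchors, which is $o(1)e^{\bar\sigma}$.

At a mobile site, the denominator in (2) is $m_vf_v(0)+o(1)=m_v(1+O(\varepsilon))$. By (6),

$$\Delta\xi_v=\frac{1+O(\varepsilon)}{m_v^2}\sum_{e=vw}T_{ve}(\sigma_e)(x_w-x_v),$$

where $1+O(\varepsilon)$ is a scalar multiplying the whole sum. We substitute

$$T_{ve}(\sigma_e)=T_{ve}(\bar\sigma)+e^{\bar\sigma}\bigl(\sigma_e-\bar\sigma+O(\varepsilon\rho)\bigr),\qquad x_w-x_v=w-v+O(\delta).$$

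By Lemma 4 the sum is $e^{\bar\sigma}O(\varepsilon^2)$, so the scalar factor contributes an error $e^{\bar\sigma}O(\varepsilon^3)$. Since $R^T$ annihilates constants, we get

$$\Delta\xi=e^{\bar\sigma}\Bigl[\frac{\nu\varepsilon^2}4\bigl(z^1\cos\theta(\bar\sigma)+z^2\sin\theta(\bar\sigma)\bigr)-DR^T\sigma+O(\varepsilon^3)\Bigr], \tag{11}$$

with $DR^T\sigma=O(\rho)$. As $Rz^j=0$, it follows that

$$\Delta(\ell_e^2)=2(R\Delta\xi)_e+e^{\bar\sigma}O(\varepsilon^3)=-2e^{\bar\sigma}\bigl[(K\sigma)_e+O(\varepsilon^3)\bigr]. \tag{12}$$

In particular, $\Delta\ell_e=O(\rho e^{\bar\sigma})$. Since $f$ is Lipschitz and $f(\ell_e)\ge e^{\bar\sigma}/3$, the step multiplies $f(\ell_e)$ by $1+O(\rho)$. The next configuration is therefore taut, and all its phases are $\bar\sigma+O(\rho)$.

(c) Suppose $|(K\sigma)_e|\ge\mu\rho=\mu\varepsilon^{5/2}$. For small $\varepsilon$, this term dominates the error in (12). Since $L_e$ is strictly decreasing, $\Delta\sigma_e$ has the sign of $(K\sigma)_e$. Lemma 3 applies with $q=\Delta\sigma$.

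(d) Eq. (11) and part (a) can be written as

$$\Delta\xi=5\delta h\bigl[z^1\cos\theta(\bar\sigma)+z^2\sin\theta(\bar\sigma)+O(\sqrt\varepsilon)\bigr],\qquad \xi=5\delta\bigl[z^1\cos\psi+z^2\sin\psi+O(\delta)\bigr].$$

Hence $\Delta\zeta/\zeta=h(e^{\mathrm i\chi}+O(\sqrt\varepsilon))$. Since $h=o(1)$, the first formula in (9) follows. Next, $\Lambda=Q(x,x)$, so

$$\Delta\Lambda=2Q(x,\Delta x)+Q(\Delta x,\Delta x)=2\lambda\sum_e(R\Delta\xi)_e+2Q(\xi,\Delta\xi)+o(1)e^{\bar\sigma}.$$

The sum vanishes by Lemma 2, and the second formula follows. ∎

### D. Persistence of the Rotation

We next show that admissibility can be lost only through (A1). Along a trajectory, $\psi(n)$ is continued by the increments of Lemma 5(d), and we write

$$\tau(n)=\sum_{k<n}e^{\bar\sigma(k)} .$$

**Lemma 6.** Suppose that $x_v(0)=\lambda v$ at the anchors, $\psi(0)=J$, and $|\chi(0)|\le\pi/6$. If $x(0),\dots,x(n)$ are admissible, then $x(n+1)$ is taut and satisfies (A2) and (A3). Moreover, for $k\le n+1$,

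$$-\frac\pi6\le\chi(k)\le\frac{2\pi}3,\qquad \theta(\bar\sigma(k))\ge J-1+\tau(k). \tag{13}$$

*Proof.* Tautness is Lemma 5(b). By (4) and Lemma 5, each step changes $\chi$ by less than $\pi/12$. To prove the first part of (13), it is thus enough to consider two cases.

*Case I:* $7\pi/12\le\chi\le2\pi/3$. By (9), $\psi$ increases and $\Lambda$ decreases. Then $\bar\sigma$ increases, so $\theta(\bar\sigma)$ does not increase. Hence $\chi$ decreases.

*Case II:* $-\pi/6\le\chi\le-\pi/12$. By (9), $\psi$ decreases and $\Lambda$ increases. Then $\theta(\bar\sigma)$ does not decrease. Hence $\chi$ increases.

On $[-\pi/6,2\pi/3]$ we have $\sin\chi+\cos\chi\ge(\sqrt3-1)/2>1/3$. Adding the two formulas in (9) gives, for small $\varepsilon$,

$$\Delta\Bigl(\psi+\frac\Lambda{50\delta^2}\Bigr)\ge\frac h3\ge e^{\bar\sigma}.$$

Since $\Lambda(k)=25-o(1)$ for $k\le n+1$, summation yields $\psi(k)\ge J+\tau(k)-o(1)$. Together with $\chi(k)\ge-\pi/6$, this proves the second part of (13), and hence (A2).

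The increments of $\tau$ are at most $1$. By Lemma 5(b) and (13), the distance traveled by an anchor up to time $n+1$ is at most a constant multiple of

$$\sum_{k\le n}e^{\bar\sigma(k)}e^{1-J-\tau(k)}\le e^{2-J}\int_0^\infty e^{-t}\,dt=e^{2-J}.$$

For large $J$, this gives (A3). ∎

### E. Choice of the Initial State

The last step is a discrete-time form of Ważewski's retract argument [16].

*Proof of Theorem 2.* Choose $t_0$ with $\theta(t_0)=J$, and consider the 24-dimensional ball

$$\mathcal B=\Bigl\{q\in\mathbb R^{25}:\ \sum_eq_e=0,\ N(q)\le\rho\Bigr\}.$$

*Step 1: a family of initial states.* We construct configurations, depending continuously on $q\in\mathcal B$, whose phases are $t_0+q_e$. Put each anchor at $\lambda v$. We seek $\xi=\delta az^1+\delta^2\xi'$, where $a$ is real and $\xi'$ is a displacement $Q$-orthogonal to $z^1$ and $z^2$. The edge $e=vw$ has length $\ell_e$ exactly when

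$$2\lambda(R\xi')_e+\bigl|a(z^1_v-z^1_w)+\delta(\xi'_v-\xi'_w)\bigr|^2=\frac{\ell_e^2-\lambda^2}{\delta^2}. \tag{14}$$

Regard $\delta$ and the 25 right sides as independent parameters. Let $E_{vw}=|z^1_v-z^1_w|^2$, so that $\sum_eE_e=1$. When $\delta=0$ and all right sides equal $1$, the system reads $2(R\xi')_e+a^2E_e=1$. By Lemma 2, it has a solution with $a=5$. The derivative at this solution is $(\dot a,\dot\xi')\mapsto10\dot aE+2R\dot\xi'$. It is invertible, because $E$ is not in the range of $R$.

The implicit function theorem gives a continuous solution with $a>0$, for small $\delta$ and right sides near $1$. For $\ell_e=L_e(t_0+q_e)$, the right sides of (14) are $1-o(1)$, so the desired family exists.

These configurations have $\theta(\bar\sigma)=J+O(\rho)$ and are admissible. Also $\zeta=\delta a>0$. As $J$ is a multiple of $2\pi$, we may take $\psi(0)=J$, and then $\chi(0)=O(\rho)$. Lemma 6 therefore applies to each of them.

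*Step 2: one trajectory stays admissible.* Suppose that every $q\in\mathcal B$ has a first non-admissible time $n=n(q)\ge1$. By Lemma 6, $x(n)$ is taut and $N(\sigma(n))>\rho$. Interpolate $\sigma$ linearly between integer times.

By Lemma 5(c), $N(\sigma(k))<\rho$ for $k\le n-2$. By convexity, $N(\sigma(t))<\rho$ for $0\le t<n-1$. There is then a unique $t^*(q)\in[n-1,n)$ with $N(\sigma(t^*))=\rho$, and $N(\sigma(t))-\rho$ is negative on $[0,t^*)$ and positive on $(t^*,n]$. This follows from convexity if $N(\sigma(n-1))<\rho$, and from Lemma 5(c) otherwise.

For $q'$ near $q$, the first $n(q)$ iterates are taut, and their phases depend continuously on $q'$. The strict inequalities on either side of $t^*$ show that $t^*(q)$ is continuous. On the boundary of $\mathcal B$ we have $t^*=0$.

Send $q$ to the vector $\sigma(t^*(q))$, shifted by a constant so that its sum is zero. This is a continuous retraction of $\mathcal B$ onto its boundary, which is impossible by Brouwer's theorem. Hence some trajectory is admissible at all times.

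*Step 3: this trajectory does not converge.* By Lemma 5(a), its communication graph is constant and connected. If $\tau(n)\to\infty$, then $\theta(\bar\sigma(n))\to\infty$ by (13). If $\tau(n)$ is bounded, then $\bar\sigma(n)\to-\infty$, and again $\theta(\bar\sigma(n))\to\infty$. Since $\chi$ is bounded, $\psi(n)\to\infty$.

The increments of $\psi$ are uniformly small by (9), and $|\zeta(n)|=5\delta+O(\delta^2)$. Thus each of $\alpha_1(n)$ and $\alpha_2(n)$ is infinitely often above $4\delta$ and infinitely often below $-4\delta$. At the site $p_k$ of ring $j$, Lemma 5(a) gives

$$x_{p_k}(n)=\lambda p_k+\alpha_j(n)\frac{\mathrm ic_k}{\sqrt{12}}+O(\delta^2).$$

Therefore none of the sixteen agents on the rings has a limit. ∎

## V. Relationship to Known Models and Conditions

### A. Smoothed Krause Models

A natural continuous substitute for the indicator kernel of the Krause model is $(1-r)_+^p$. Theorems 1 and 3 give the following.

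**Corollary 1.** Let $p,q\ge1$. The pair of kernels $(1-r)_+^p$ and $(1-r)_+^q$ is robustly convergent on the line. In $\mathbb R^d$ with $d\ge2$, it is robustly convergent if and only if $p=q$.

**Remark 1.** Further smoothness does not restore convergence. Take $f(r)=\exp(-r^2/(1-r^2))$ on $[0,1)$ and $g=f^2$. Every derivative of $\varphi_v$ is bounded, and every derivative of $\ln f$ grows at most like a power of $1/(1-r)$. Hence all derivatives of the kernels (5) tend to zero at $r=1$. These kernels are smooth functions of $r^2$, so the update map in Theorem 2 is then $C^\infty$.

### B. Chains with Slowly Growing Asymmetry

For exogenous chains, it is easy to see that some bound on asymmetry is needed: one agent can be drawn alternately toward two nearly immobile agents. Our example shows that the constant $M$ in Lemma 1 cannot be replaced by any divergent sequence, even for chains generated by the time-invariant rule (2).

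**Corollary 2.** For every sequence $M_n\to\infty$, some system (1)–(2) of 27 agents in the plane has a non-convergent trajectory with the following properties. Its chain is self-confident, has a constant symmetric zero pattern, and satisfies $a_{ij}(n)\le M_na_{ji}(n)$ for all $i,j$ and all large $n$.

*Proof.* We may assume that $M_n$ is non-decreasing and at least $1$. Let $G$ be continuous and non-decreasing on $[0,1]$, with $G(0)=0$ and $G(e^{-2n})=M_n^{-1/2}$. Apply Theorem 2 to $f(r)=(1-r)_+$ and $g(r)=f(r)G(f(r))$.

By Lemma 5(b), $\ln f(\ell_e)$ changes by at most $1$ in each step. Hence $f(\ell_e(n))\ge e^{-2n}$ for large $n$, and then $1\le f/g\le M_n^{1/2}$ on every edge. By (3), the ratios $a_{ij}(n)/a_{ji}(n)$ are at most a constant multiple of $M_n^{1/2}$, which is eventually below $M_n$. ∎

Martin and Girard [17] obtained consensus in continuous time under slowly diverging asymmetry. Their condition measures the growth against the accumulated interaction rather than elapsed time, so it does not conflict with Corollary 2.

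## VI. Concluding Remarks

We studied the finite range model of [1] with continuous, agent-dependent kernels of a common range. On the line, mutual communication alone gives unconditional multiple consensus. In higher dimensions it does not. For two Lipschitz kernels with a limiting ratio, boundedness of that ratio and its reciprocal is necessary as well as sufficient for robust convergence.

Three questions are not settled here. Our example perturbs the kernels of eight agents, and we do not know whether two unperturbed kernels, such as two different powers of $(1-r)_+$, can produce non-convergence. Our initial state is selected by a topological argument, so convergence from almost every initial state remains possible. Finally, we have not tried to minimize the number of agents.

## References

[1] S. Bolouki and R. P. Malhamé, "Theorems about ergodicity and class-ergodicity of chains with applications in known consensus models," arXiv:1204.6624, 2012.

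[2] R. Hegselmann and U. Krause, "Opinion dynamics and bounded confidence: models, analysis, and simulation," *J. Artif. Soc. Soc. Simul.*, vol. 5, no. 3, 2002.

[3] J. M. Hendrickx and J. N. Tsitsiklis, "Convergence of type-symmetric and cut-balanced consensus seeking systems," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[4] P.-E. Jabin and S. Motsch, "Clustering and asymptotic behavior in opinion formation," *J. Differential Equations*, vol. 257, 2014.

[5] S. T. Stamoulas and M. Rathinam, "Convergence, stability and robustness of multidimensional opinion dynamics in continuous time," arXiv:1507.05530, 2015.

[6] B. Chazelle and C. Wang, "Inertial Hegselmann–Krause systems," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[7] S. R. Etesami and B. Touri, "Heterogeneous Hegselmann–Krause dynamics need not converge," arXiv:2610.20783, 2026.

[8] P. Hegarty, D. Ognissanti and E. Wedin, "Non-convergence in heterogeneous Hegselmann–Krause dynamics: The bounded influence model," arXiv:2610.37246, 2026.

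[9] A. Mirtabatabaei and F. Bullo, "Opinion dynamics in heterogeneous networks: convergence conjectures and theorems," *SIAM J. Control Optim.*, vol. 50, 2012.

[10] A. V. Proskurnikov and I. Zabarianska, "Cycles of arbitrary period in multidimensional heterogeneous Hegselmann–Krause dynamics," arXiv:2611.21656, 2026.

[11] G. J. Luo, "Existence of persistently oscillatory solutions for a class of bounded confidence models," arXiv:2612.25163, 2026.

[12] R. Aharoni, P. Duchet and B. Wajnryb, "Successive projections on hyperplanes," *J. Math. Anal. Appl.*, vol. 103, 1984.

[13] R. Meshulam, "On products of projections," *Discrete Math.*, vol. 154, 1996.

[14] R. M. Murray and S. S. Sastry, "Nonholonomic motion planning: steering using sinusoids," *IEEE Trans. Autom. Control*, vol. 38, 1993.

[15] R. Connelly, "Rigidity and energy," *Invent. Math.*, vol. 66, 1982.

[16] T. Ważewski, "Sur un principe topologique de l'examen de l'allure asymptotique des intégrales des équations différentielles ordinaires," *Ann. Soc. Polon. Math.*, vol. 20, 1947.

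[17] S. Martin and A. Girard, "Continuous-time consensus under persistent connectivity and slow divergence of reciprocal interaction weights," *SIAM J. Control Optim.*, vol. 51, 2013.
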